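# A Simpler Approach to Dynamic Maximal Independent Set with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a graph with $n$ vertices and at most $m$ edges whose Maximal Independent Set (MIS) must be maintained over $u$ edge updates, when a prediction of these updates can be preprocessed. Khan and Kumar [arXiv 2026] gave five algorithms for this problem. Their fully dynamic algorithm takes $O(\eta_e+\eta_v^*)$ worst-case update time after $O(un)$ preprocessing. Here $\eta_e$ and $\eta'_e$ count the edges updated since the first wrong prediction, without and with repetitions. The measures $\eta_v$ and $\eta_v^*$ are the largest number and the largest total degree of vertices whose MIS status has differed, at any one time, from their status just before that error.

We give short, self-contained proofs of all five theorems, with better bounds.

1. *Decremental MIS.* With $O(m)$ preprocessing, updates take $O(1+\eta_v)$ worst-case and $O(m)$ total time.
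2. *Incremental MIS.* With $O(m)$ preprocessing, updates take $O(1+\eta_v^*)$ worst-case and $O(m+\eta_e\eta_v^*)$ total time.
3. *Fully dynamic MIS.* With $O(un)$ preprocessing, updates take $O(1+\eta_v^*)$ worst-case and $O(u+\eta'_e\eta_v^*)$ total time.

The main observation is that no batch repair is needed. When the prediction fails, it suffices to resume the elementary dynamic MIS algorithm, whose cost is bounded by the triangle inequality for symmetric differences.

## 1 Introduction

A dynamic graph algorithm keeps a solution up to date while the edges of a graph change. It is *incremental* if edges are only inserted, *decremental* if they are only deleted, and *fully dynamic* if both are allowed.

A *Maximal Independent Set (MIS)* is a set $\mathcal M$ of pairwise non-adjacent vertices to which no further vertex can be added. Assadi et al. [1] analysed an elementary dynamic algorithm in which every vertex counts its neighbours in $\mathcal M$, and refined it to $O(m^{3/4})$ amortized update time. The amortized bound was later reduced to $O(m^{2/3})$, with $O(\sqrt m)$ for insertions only and $O(1)$ for deletions only [7, 8]. Randomization gives polylogarithmic time against an oblivious adversary [2, 5], and $\tilde O(m^{5/8})$ amortized time against an adaptive one [6]. In the adaptive case, Bernstein et al. [3] proved a conditional lower bound of $n^{1-o(1)}$ for combinatorial algorithms.

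In the *prediction model*, the algorithm may preprocess a guess of the update sequence before the real one arrives. It should be optimal when the guess is right (*consistency*), lose little when the guess is useless (*robustness*), and slow down gradually in between (*smooth degradation*). Dynamic graph problems have been studied in several such models [4, 9, 11, 13].

Khan and Kumar [10] introduced the model for MIS. They store the neighbour counts for every predicted step. After the first error, their incremental and fully dynamic algorithms answer each update by returning to the last correctly predicted MIS and repairing it against all later updates as a batch. This requires classifying the updated edges, computing an MIS of an auxiliary conflict graph, keeping offset counts, and undoing the work afterwards. Their space-efficient variants add binary searches over count histories and, for insertions, the $O(\sqrt m)$ algorithm as a black box.

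### Our Results

We prove the following without any of that batch or search machinery. The model and the error measures are those of [10], recalled in Section 2.

1. Prediction algorithm for Decremental MIS

   **Theorem 1 (Decremental MIS).** *With $O(m)$ preprocessing time and space, an MIS can be maintained while the $m$ edges of a graph are deleted, in $O(1+\eta_v)$ worst-case and $O(m)$ total update time.*

2. Prediction algorithm for Incremental MIS

   **Theorem 2 (Incremental MIS).** *With $O(m)$ preprocessing time and space, an MIS can be maintained while $m$ edges are inserted into an empty graph, in $O(1+\eta_v^*)$ worst-case and $O(m+\eta_e\eta_v^*)$ total update time.*

3. Prediction algorithm for Fully Dynamic MIS

   **Theorem 3 (Fully Dynamic MIS).** *With $O(un)$ preprocessing time and space, an MIS can be maintained over $u$ edge insertions and deletions, in $O(1+\eta_v^*)$ worst-case and $O(u+\eta'_e\eta_v^*)$ total update time.*

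In all three algorithms, an update before the first error takes $O(1)$ worst-case time. The table shows that these results imply Theorems 1–5 of [10]. All entries are asymptotic, and the constant time that every update needs is omitted.

| Setting | Result | Preprocessing and space | Worst case | Total |
|---|---|---|---|---|
| Decremental | [10, Thm. 1] | $mn$ | $\eta_v$ | $m+\eta_e\eta_v$ |
| | [10, Thm. 2] | $m$ | $\eta_v+\log n$ | $m+\mathbf n_e\eta_v+n\log\frac mn$ |
| | **Theorem 1** | $m$ | $\eta_v$ | $m$ |
| Incremental | [10, Thm. 3] | $mn$ | $\eta_e+\eta_v^*$ | $m+\eta_e^2+\eta_e\eta_v^*$ |
| | [10, Thm. 4] | $m\sqrt m$ | $\eta_e+\eta_v^*+(1+\mathbf n_v)\log n$ | $m+\eta_e^{3/2}+\eta_e\eta_v^*+n\log\frac mn$ |
| | **Theorem 2** | $m$ | $\eta_v^*$ | $m+\eta_e\eta_v^*$ |
| Fully dynamic | [10, Thm. 5] | $un$ | $\eta_e+\eta_v^*$ | $u+\eta'_e\eta_e+\eta'_e\eta_v^*$ |
| | **Theorem 3** | $un$ | $\eta_v^*$ | $u+\eta'_e\eta_v^*$ |

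The fully dynamic theorem needs only Sections 2 and 5. The other two theorems use one further idea: a single ordering of the vertices contains an MIS of every predicted graph as a prefix.

**Remark 4.** The repair rule below is due to Assadi et al. [1]. Its analysis by degrees, including the linear total time under deletions, is due to Gupta and Khan [7]. Charging an update to the change in the output follows Ramalingam and Reps [14]. From [10] we keep the stored counts (Section 5) and the explicit check of recently added vertices (Section 3), which they trace to the fault tolerant algorithm of [8]. Section 4 undoes list deletions as in Knuth's *dancing links* [12]. Reversing an offline sequence, and spreading work over later updates, are folklore.

**Remark 5.** As in [10], the measures $\eta_v$ and $\eta_v^*$ refer to the MIS that the algorithm itself maintains. The table therefore compares guarantees, and on a given input the algorithms may maintain different sets. Khan and Kumar also remark that their batch algorithms can be combined with the error correction of [11]. That extension is not part of their five theorems, and we do not treat it.

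## 2 Preliminary

Let $G_i$ be the graph after $i$ real updates, and let $\mathcal M_i$ be the MIS reported for it. We write $G$, $\mathcal M$ and $N(v)$ for the current graph, MIS and neighbourhoods. Following [10], we assume $m\ge n-1$, and $\deg(v)$ denotes the largest degree of $v$ in the graphs under consideration. Incremental and decremental sequences have $u=m$, and respectively start and end with the empty graph.

The graph is stored as doubly linked adjacency lists with headers, and the two entries of an edge point to each other. The set $\mathcal M$ is stored as a bit array together with a doubly linked list.

We use two conventions that are implicit in [10]. First, an edge can be looked up from its endpoints in $O(1)$ time. Second, the preprocessing budget suffices to read $G_0$, that is, $m=O(un)$. This holds whenever $G_0$ is empty or $u\ge n$. If it fails, $O(m)$ must be added to the fully dynamic preprocessing both here and in [10].

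### Prediction Model for Dynamic Updates

The prediction is a sequence of $u$ updates, on edges $\hat e_1,\dots,\hat e_u$, producing graphs $\hat G_0=G_0,\hat G_1,\dots,\hat G_u$. Suppose that $k$ real updates have arrived. Let $i^*$ be the length of the longest common prefix of the real and predicted sequences, so that $G_i=\hat G_i$ for $i\le i^*$. If $k>i^*$, update $i^*+1$ is the *first error*.

**Definition 6 (Edge Prediction Error Measures).** Let $\eta'_e=k-i^*$, and let $\eta_e$ be the number of distinct edges in updates $i^*+1,\dots,k$. The two are equal in the incremental and decremental settings.

**Definition 7 (MIS Prediction Error Measures).** Let $D_i=\mathcal M_i\,\triangle\,\mathcal M_{i^*}$ be the set of vertices whose status at time $i$ differs from their status at time $i^*$. Then

$$\eta_v=\max_{i^*\le i\le k}|D_i|,\qquad \eta_v^*=\max_{i^*\le i\le k}\ \sum_{v\in D_i}\deg(v).$$

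The measures $\mathbf n_e$ and $\mathbf n_v$ in the table count the endpoints of those edges and the neighbours of those vertices. We do not need them.

### The simple dynamic MIS algorithm

A vertex is *free* if neither it nor any of its neighbours is in $\mathcal M$. An independent set is thus maximal exactly when no vertex is free. A vertex *flips* when it enters or leaves $\mathcal M$. We recall the algorithm of [1] and prove what we need about it.

> **Algorithm 1.** $\mathit{Repair}(x,y)$: update the MIS when $(x,y)$ is inserted or deleted.
>
> 1. Apply the update to $G$, and set $S\gets\{x,y\}$.
> 2. If the edge was inserted and $x,y\in\mathcal M$, remove $x$ from $\mathcal M$ and let $S$ be a copy of $N(x)$.
> 3. For each $z\in S$ in turn, add $z$ to $\mathcal M$ if it is free.

**Lemma 8.** *Repair turns an MIS of the old graph into an MIS of the new graph, and flips no vertex twice. An insertion removes at most one vertex. A deletion removes none and adds at most one.*

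*Proof.* The set $\mathcal M$ is independent after line 2, and adding free vertices keeps it independent. If $x$ is removed, its neighbour $y$ stays in $\mathcal M$, so $x$ is not free and does not return. Any other vertex that is free after line 2 has just lost a neighbour in $\mathcal M$, and so lies in $S$. Line 3 leaves no vertex of $S$ free and makes no vertex free, which gives maximality. Finally, a deletion can free an endpoint only if the other endpoint is already in $\mathcal M$. ∎

A *tracker* for $(G,\mathcal M)$ is a data structure that tests whether a vertex is free in $O(1)$ time, follows an edge update in $O(1)$ time, and follows a flip of $v$ in $O(1+\deg(v))$ time. The usual example is the array $count[v]=|N(v)\cap\mathcal M|$. Either $|S|=2$, or $x$ flips and $|S|\le\deg(x)$. So with any tracker, *Repair* takes time

$$O\Big(1+\sum_{v\text{ flipped}}\deg(v)\Big).\tag{1}$$

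The next lemma replaces the batch algorithms of [10].

**Lemma 9 (Resuming).** *Suppose that a tracker for $(G_{i^*},\mathcal M_{i^*})$ is available when the first error arrives. Then calling Repair on this and every later update maintains an MIS in $O(1+\eta_v^*)$ worst-case time.*

*Proof.* Correctness follows from Lemma 8. A vertex flipped during update $k$ flips only once, so it has different statuses in $\mathcal M_{k-1}$ and $\mathcal M_k$. One of the two must differ from its status in $\mathcal M_{i^*}$. Hence every flipped vertex lies in $D_{k-1}\cup D_k$, and the sum in (1) is at most $2\eta_v^*$. ∎

## 3 Decremental MIS with Prediction

Here the bound may not depend on degrees. We therefore let a vertex that enters $\mathcal M$ inform its neighbours gradually, one per update.

### 3.1 Data Structure

**Lemma 10 (Entry order).** *Let $H_0,\dots,H_m$ be the graphs obtained by deleting the $m$ edges of $H_0$ in a given order. In $O(m)$ time we can compute an ordering of the vertices and numbers $s_0,\dots,s_m$, with $s_j-s_{j-1}\in\{0,1\}$, such that the first $s_j$ vertices form an MIS of $H_j$. Within the same time we can sort all adjacency lists of $H_0$ by this ordering.*

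*Proof.* Take a greedy MIS of $H_0$, and run *Repair* with counts on the deletions, using a copy of the graph. By Lemma 8 the MIS only grows, by at most one vertex per step. It finally contains every vertex, since $H_m$ has no edges. Order the vertices by their time of entry, starting with the initial MIS, and let $s_j$ be the size of the MIS after step $j$. Each vertex flips at most once, so the run takes $O(m)$ time by (1). To build the sorted lists, visit the vertices in order and append each to the new lists of its neighbours. ∎

Besides the sorted lists, we keep a list $P$ of *pending* vertices, initially empty. Each vertex $w$ also has a queue $Q[w]$, which initially holds its neighbours in $G_0$.

### 3.2 Algorithm

**Preprocessing.** Apply Lemma 10 with $H_j=\hat G_j$, and let $\mathcal M$ be the first $s_0$ vertices.

**Update.** For $i\le i^*$, delete the edge and extend $\mathcal M$ to the first $s_i$ vertices. From the first error on, use Algorithm 2.

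> **Algorithm 2.** $\mathit{Delete}(x,y)$: update the MIS from the first error on.
>
> 1. Remove $(x,y)$ from $G$.
> 2. For each $z\in\{x,y\}\setminus\mathcal M$: if the list of $z$ does not begin with a vertex of $\mathcal M$, and no vertex of $P$ is adjacent to $z$, add $z$ to $\mathcal M$ and to $P$.
> 3. For each $w\in P$: pop a vertex $v$ from $Q[w]$. If $(v,w)$ is still an edge, move $w$ to the front of the list of $v$. If $Q[w]$ is now empty, remove $w$ from $P$.

### 3.3 Correctness

Lemma 10 gives correctness up to time $i^*$. After that, call a list entry $w$ *settled* if $w\in\mathcal M_{i^*}$ or line 3 has moved that entry. Settled entries are vertices of $\mathcal M$.

The settled entries form a prefix of every list. This holds at time $i^*$, because the lists are sorted and $\mathcal M_{i^*}$ is a prefix of the ordering. It is preserved by deletions and by moves to the front.

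Now let $w\in\mathcal M$ be a neighbour of $z$. If its entry in the list of $z$ is settled, that list begins with a vertex of $\mathcal M$. Otherwise $w$ entered after time $i^*$ and has not yet popped $z$, so $w\in P$. Line 2 therefore adds $z$ exactly when it is free. Lines 1–2 thus perform *Repair*, and Lemma 8 applies.

### 3.4 Analysis

Preprocessing takes $O(m)$ time and space, and each update up to time $i^*$ takes $O(1)$ time. A later update $k$ takes $O(1+|P|)$ time, which is $O(1+\eta_v)$ because $P\subseteq D_k$. Every pending vertex pops one queue entry per update, and the queues start with $2m$ entries in all. The sizes $|P|$ therefore sum to at most $2m$, and the total update time is $O(m)$. This proves **Theorem 1**. ∎

**Remark 11.** At most one vertex joins $P$ per update. So in line 3, the $j$-th youngest pending vertex pops for at least the $j$-th time. Hence $1+2+\dots+|P|\le 2m$, and the worst-case update time is also $O(\sqrt m)$, however poor the prediction.

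## 4 Incremental MIS with Prediction

Read backwards, the predicted insertions are deletions, so Lemma 10 applies to them too. Its sorted lists supply the tracker that Lemma 9 needs.

### 4.1 Data Structure

Call the adjacency lists *$\mathcal M$-first* if, in each list, the vertices of $\mathcal M$ precede all others. Such lists form a tracker:

- A vertex outside $\mathcal M$ is free exactly when its list does not begin with a vertex of $\mathcal M$.
- When an edge is inserted, each new entry goes to the front of its list if it names a vertex of $\mathcal M$, and to the back otherwise. A deletion just unlinks two entries.
- When $v$ enters $\mathcal M$, it moves to the front of each neighbour's list. When it leaves, it moves to the back.

### 4.2 Algorithm

**Preprocessing.** Apply Lemma 10 with $H_j=\hat G_{m-j}$, so that the first $s_{m-i}$ vertices form an MIS of $\hat G_i$. From the sorted lists of $\hat G_m$, unlink $\hat e_m,\dots,\hat e_1$ in this order. For each entry, record its predecessor (possibly the header) at the moment it is unlinked. Let $\mathcal M$ contain all vertices.

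**Update.** For $i\le i^*$, relink the two entries of $\hat e_i$ after their recorded predecessors, and shrink $\mathcal M$ to the first $s_{m-i}$ vertices. No other entry is moved. From the first error on, call *Repair* with the lists as its tracker.

### 4.3 Correctness

Relinking undoes the unlinking steps in reverse order. After $i\le i^*$ updates we therefore hold the sorted lists of $\hat G_i=G_i$, together with an MIS of $G_i$ that is a prefix of the ordering. In particular, the lists are $\mathcal M$-first at time $i^*$, and Lemma 9 applies.

### 4.4 Analysis

Preprocessing takes $O(m)$ time and space. Each update up to time $i^*$ relinks two entries and removes at most one vertex from $\mathcal M$, in $O(1)$ time. Each of the $\eta_e$ later updates takes $O(1+\eta_v^*)$ time by Lemma 9, for a total of $O(m+\eta_e\eta_v^*)$. This proves **Theorem 2**. ∎

## 5 Fully Dynamic MIS with Prediction

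With $O(un)$ space, we can store a tracker for every predicted step.

### 5.1 Data Structure

For $0\le i\le u$, *snapshot $i$* holds an MIS of $\hat G_i$ and its $count$ array, in $O(n)$ space. A pointer marks the active snapshot, whose set is the reported MIS. A single copy of the real graph is kept separately.

### 5.2 Algorithm

**Preprocessing.** Take a greedy MIS of $G_0$, and run *Repair* with counts on the predicted sequence, using a copy of the graph. Save a snapshot at the start and after each update, and activate snapshot $0$.

**Update.** For $i\le i^*$, apply the update to $G$ and activate snapshot $i$. From the first error on, call *Repair*, modifying snapshot $i^*$ in place.

### 5.3 Correctness

For $i\le i^*$ we have $G_i=\hat G_i$, so snapshot $i$ holds an MIS of $G_i$ and a tracker for it. Lemma 9 covers the remaining updates.

### 5.4 Analysis

Copying the snapshots takes $O(un)$ time and space. By Lemma 8, the predicted run makes at most $u$ removals, and hence at most $u$ additions of previously removed vertices. Each of these flips costs $O(n)$. Every other flip is the first flip of its vertex, so together they cost $O(\sum_v\deg(v))=O(m+u)$. Preprocessing thus takes $O(un)$ time.

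Each update up to time $i^*$ takes $O(1)$ time. Each of the $\eta'_e$ later updates takes $O(1+\eta_v^*)$ time by Lemma 9, for a total of $O(u+\eta'_e\eta_v^*)$. This proves **Theorem 3**. ∎

**Remark 12.** Before the first error, Khan and Kumar edit one fixed copy of $\mathcal M$ rather than move a pointer. If output in that form is wanted, store the flips of each predicted update and replay them on the fixed copy. This is the same work that their algorithm does on the correct prefix. After the first error, mirroring each flip on that copy costs $O(1)$.

## 6 Conclusion

The bounds of Khan and Kumar follow from the elementary dynamic MIS algorithm. With insertions, the prediction serves only to reach the first error quickly with a tracker in hand. From then on, each update pays for the difference between two consecutive solutions, whose total degree is at most $2\eta_v^*$. In the incremental and decremental settings, one vertex ordering replaces all stored counts and gives linear preprocessing. The fully dynamic algorithm still stores a snapshot for every predicted update, and we leave open whether $O(m+u)$ space suffices for the same update time.

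## References

1. S. Assadi, K. Onak, B. Schieber and S. Solomon. Fully dynamic maximal independent set with sublinear update time. *STOC*, 2018.
2. S. Behnezhad, M. Derakhshan, M. Hajiaghayi, C. Stein and M. Sudan. Fully dynamic maximal independent set with polylogarithmic update time. *FOCS*, 2019.
3. A. Bernstein, S. Bhattacharya, N. Fischer, P. Kiss and T. Saranurak. Separations between oblivious and adaptive adversaries for natural dynamic graph problems. *SODA*, 2026.
4. J. van den Brand, S. Forster, Y. Nazari and A. Polak. On dynamic graph algorithms with predictions. *SODA*, 2024.
5. S. Chechik and T. Zhang. Fully dynamic maximal independent set in expected poly-log update time. *FOCS*, 2019.
6. H. Chen, S. Fan and T. Zhang. Faster dynamic maximal independent set against adaptive adversaries. arXiv:2611.05932, 2026.
7. M. Gupta and S. Khan. Simple dynamic algorithms for maximal independent set and other problems. arXiv:1804.01823, 2018. Conference version in *SOSA*, 2021.
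8. M. Gupta, S. Khan and M. Surendra. Dynamic MIS revisited: incremental, fault tolerant and fully dynamic. *SWAT*, 2026.
9. M. Henzinger, B. Saha, M. P. Seybold and C. Ye. On the complexity of algorithms with predictions for dynamic graph problems. *ITCS*, 2024.
10. S. Khan and A. Kumar. Dynamic maximal independent set using predictions. arXiv:2610.16637, 2026.
11. S. Khan, S. K. Verma and U. Lohiya. Dynamic breadth first search with predictions. arXiv:2606.01187, 2026.
12. D. E. Knuth. Dancing links. In *Millennial Perspectives in Computer Science*, 2000.
13. Q. C. Liu and V. Srinivas. The predicted-updates dynamic model: offline, incremental, and decremental to fully dynamic transformations. arXiv:2307.08890, 2023.
14. G. Ramalingam and T. Reps. On the computational complexity of dynamic graph problems. *Theoretical Computer Science* 158(1–2):233–277, 1996.
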